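# Asymptotically lossless data-driven dissipativity verification using coupled Taylor polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martin and Allgöwer verify dissipativity of an unknown nonlinear system from $S$ noisy samples of its vector field and bounds on its derivatives of order $k+1$. Their sum of squares (SOS) condition is only sufficient. We show that it can yield no finite $\mathcal L_2$-gain on data that certify almost the true gain, and we replace it by a condition with a converse. For $k\ge1$, positive derivative bounds and a compact convex operating set with nonempty interior, we construct a piecewise polynomial envelope that is tight up to a factor $1+\eta$ in the derivative bounds. Its size is linear in $S$ and polynomial in $1/\eta$, wherever the samples lie. Under the rank condition of the earlier work, this gives a sound SOS test with $O(S)$ constraints for fixed $\eta$. The test accepts every strict SOS storage function shared by all systems consistent with $(1+\eta)$-fold derivative and noise bounds. A branched version, with exponentially many programs, succeeds at a finite level if and only if every system consistent with the original bounds has its own strict $C^2$ storage function.

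## I. Introduction

Dissipativity [2] allows one to design controllers without a detailed model, which makes it attractive to verify this property from measurements. Finitely many noisy samples never single out one nonlinear system, so a guarantee has to cover every system that explains the data. A good test should cover little else, since otherwise its failure says nothing about the experiment.

For linear systems, necessary and sufficient conditions for a common quadratic storage function are known [3]. Sufficient conditions for polynomial systems appear in [4]. For dynamics without a known basis, Martin and Allgöwer [1] enclose the graph of the vector field in an envelope, built from a set of Taylor polynomials (TPs) and a remainder bound. Their main result [1, Thm. 15] is an SOS condition on this envelope that implies dissipativity, and [1, Cor. 17] intersects several envelopes. Neither has a converse. Related Taylor-based designs are given in [5] and surveyed in [6]. More recently, [7] obtains statistical guarantees for dissipativity by kernel methods, and [8] obtains SOS cost bounds for Lipschitz dynamics that converge as the data become dense. These works do not determine what a fixed data set can certify under bounds on higher derivatives.

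Tight pointwise bounds are known under a Lipschitz bound [9] and under a kernel norm bound [10]. Exact interpolation conditions are known for a Euclidean Lipschitz bound on the gradient; see [11] for the results of Wells and Le Gruyer. For arbitrary order, the closest work is by Fefferman [12], [13]. He interpolates $S$ values in $\mathbb R^n$ with a $C^{k+1}$ norm within $1+\eta$ of the optimum, using a linear program with $O(S\eta^{-3n/2})$ constraints (see also [11, Sec. 1]). Such a program can test one additional point at a time. Dissipativity calls for a single finite description that is tight at all points, including those arbitrarily close to an equilibrium.

Our contribution is such a description, together with the resulting converse theorems. The TPs at different points are estimated separately in [1], whereas we couple them by linear inequalities. For $k\ge1$ and positive derivative bounds, we prove the following. Items 2 and 3 use the rank condition of [1].

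1. An envelope with $O(S\eta^{-n}\ln(e/\eta))$ pieces is tight up to the factor $1+\eta$ in the derivative bounds (Theorem 9). The constant depends on the dimension $n$, on $k$, on the shape of the domain and on the ratio of the bounds. It does not depend on the sample positions.
2. The associated SOS test loses at most the factor $1+\eta$ in the derivative and noise bounds, for strict common SOS storage functions. If $\eta$ is small compared with the strictness margin, multipliers of the lowest degree suffice (Theorem 12).
3. A branched test is necessary and sufficient for every consistent system to have a strict $C^2$ storage function. It needs neither enlarged bounds nor a common storage function (Theorem 16). With a known equilibrium, its gain bounds converge to the best bound that $C^2$ storage functions can certify (Corollary 17).
4. The improvement over [1] is unbounded already for four samples, however many TPs are used there (Proposition 18).

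Several ideas in the proof of Theorem 9 are borrowed. Fine nets around clusters of samples, local smoothing and slowly varying cutoffs come from [12]. The reduction to linearly many pairs of points follows the idea of [14].

Section II collects the tools. Section III constructs the envelope. Section IV treats dissipativity and the example, and Section V concludes.

## II. Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $B(\xi,\rho)$ for the closed ball. Fix $k\ge1$ and put $r=k+1$. The TP of order $k$ of $g$ at $\omega$ is $T_\omega g$. For a multi-index $\alpha$, let
$$\Delta_h^\alpha g(\omega)=\sum_{\gamma\le\alpha}(-1)^{|\alpha-\gamma|}\binom\alpha\gamma g(\omega+h\gamma).$$
The points $\omega+h\gamma$ form the *stencil*. If $g\in C^{|\alpha|}$, then $h^{-|\alpha|}\Delta^\alpha_hg(\omega)$ is a weighted average of $\partial^\alpha g$ over the convex hull of the stencil.

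**Proposition 1 (Whitney extension [15, Ch. VI, Thm. 4]).** Let $\Omega\subset\mathbb R^n$ be finite with diameter at most one. Let the polynomials $p_\omega$ of degree at most $k$ satisfy
$$|\partial^\beta(p_\omega-p_{\omega'})(\omega')|\le K\|\omega-\omega'\|^{r-|\beta|},\qquad \omega,\omega'\in\Omega,\ |\beta|\le k.$$
Then there is $G\in C^r(\mathbb R^n)$ with $T_\omega G=p_\omega$ for all $\omega\in\Omega$ and $|\partial^\alpha G|\le C(n,k)K$ for $|\alpha|=r$.

This form follows from the cited theorem after subtracting one of the $p_\omega$. The extension is smooth because it equals $p_\omega$ near each $\omega$.

We also use the Whitney decomposition [15, Ch. VI, §1]. Let $D$ be finite and nonempty, and put $d(\xi)=\operatorname{dist}(\xi,D)$. Then $\mathbb R^n\setminus D$ is tiled by dyadic cubes $Q$ of diameter $\ell_Q$. Their closed dilates $Q^*$ by the factor $9/8$ have bounded overlap, and
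$$\ell_Q/2\le d(\xi)\le6\ell_Q,\qquad\xi\in Q^*.\tag{1}$$
There is a smooth nonnegative partition of unity $\varphi_Q$ on $\mathbb R^n\setminus D$ with $\operatorname{supp}\varphi_Q\subset Q^*$ and $|\partial^\beta\varphi_Q|\le C\ell_Q^{-|\beta|}$ for $|\beta|\le r$.

Every finite $\Omega\subset\mathbb R^n$ has a *2-spanner* with at most $C(n)|\Omega|$ edges [16]. This is a graph on $\Omega$ that joins any two points by a path of length at most twice their distance.

For $X=\{c_1\ge0,\dots,c_l\ge0\}$ with polynomials $c_i$, let $\mathcal Q(X)$ consist of all $\sigma_0+\sum_i\sigma_ic_i$ with SOS polynomials $\sigma_i$. In $\mathcal Q_{2m}(X)$, each summand has degree at most $2m$. Membership in $\mathcal Q_{2m}(X)$ is a semidefinite constraint.

**Proposition 2 (Positivstellensatz [17], [18]).** Suppose one $c_i$ equals $\rho^2-\|\xi-\omega\|^2$. If a symmetric polynomial matrix $\Lambda$ is positive definite on $X$, then $\Lambda=S_0+\sum_ic_iS_i$ with SOS matrices $S_i$.

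**Lemma 3 (Two representations).**

(a) Let $K$ be compact. Let $q$ be a polynomial with $q(0)=0$, $\nabla q(0)=0$, $\nabla^2q(0)\succ0$ and $q>0$ on $K\setminus\{0\}$. Then $q=\xi^T\Lambda(\xi)\xi$ for a symmetric polynomial matrix with $\Lambda\succ0$ on $K$.

(b) Let $\mathbb B=\{1-\|z\|^2\ge0\}$ and $m\ge1$. Then $\mathcal Q_{2m}(\mathbb B)$ contains $1\pm z^\beta$ for $|\beta|\le2m$, and $\|z\|^2\pm z^\beta$ for $2\le|\beta|\le2m$.

*Proof.* (a) Write $q=\xi^T\Lambda_0\xi$ with $\Lambda_0$ symmetric and polynomial, so that $\Lambda_0(0)\succ0$. The matrices $\Lambda_c=\Lambda_0+c(\|\xi\|^2I-\xi\xi^T)$ also represent $q$. For $\xi\in K\setminus\{0\}$, the bracket is positive semidefinite with kernel $\mathbb R\xi$, on which $\Lambda_0(\xi)$ is positive. By Finsler's lemma, the increasing open sets $\{\Lambda_c\succ0\}$ cover $K$. Hence one of them contains $K$.

(b) We have $z^{2\gamma}-z^{2\gamma}z_l^2=z^{2\gamma}\big(1-\|z\|^2+\sum_{j\ne l}z_j^2\big)$. Telescoping shows that $W-z^{2\gamma}\in\mathcal Q_{2m}(\mathbb B)$ for $W=1$, $|\gamma|\le m$, and for $W=\|z\|^2$, $1\le|\gamma|\le m$. Split $\beta=\gamma+\gamma'$ with degrees differing by at most one. Then
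$$2(W\pm z^\beta)=(z^\gamma\pm z^{\gamma'})^2+(W-z^{2\gamma})+(W-z^{2\gamma'}).\qquad\blacksquare$$

## III. A tight data-based representation of nonlinear functions

### A. Problem setup

Let $\mathbb P\subset\mathbb R^n$ be compact and convex, with nonempty interior, and described by polynomial inequalities. An unknown function $f:\mathbb P\to\mathbb R^{n_y}$ is observed through samples $(\xi_j,y_j)$ with $\xi_j\in\mathbb P$, $j=1,\dots,S$.

**Assumption 4 (Derivative bounds).** The function $f$ is $C^k$ with Lipschitz derivatives of order $k$. For known $M_{i,\alpha}>0$, $|\alpha|=r$, we have $|\partial^\alpha f_i|\le M_{i,\alpha}$ almost everywhere in $\mathbb P$.

**Assumption 5 (Noise bounds).** For known $\epsilon_j\ge0$, we have $\|f(\xi_j)-y_j\|\le\epsilon_j$.

These are the assumptions of [1], with slightly less smoothness and with exact samples allowed. A bound $M_{i,\alpha}=0$, which [1] permits, must first be replaced by a positive number. Our converse statements then refer to that number.

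Let $\mathcal F(M,\epsilon)$ be the set of all functions satisfying both assumptions, and abbreviate
$$\mathcal F=\mathcal F(M,\epsilon),\qquad\mathcal F_\eta=\mathcal F\big((1+\eta)M,(1+\eta)\epsilon\big).$$
The union $E^*(M,\epsilon)$ of the graphs of all members of $\mathcal F(M,\epsilon)$ is the smallest valid envelope. Our aim is to approximate it.

After a dilation, we may assume that $\operatorname{diam}\mathbb P=1$. Let $\mathbb P$ contain a ball of radius $\varrho$, and put $\kappa=\max_{i,\alpha,\alpha'}M_{i,\alpha}/M_{i,\alpha'}$. From now on, $C$ denotes constants that depend only on $n,k,\varrho$. For $\eta\in(0,1]$, set
$$b=\frac1{C_0\kappa},\qquad N=\frac1{b\eta},\qquad L=\frac{\ln(e/\eta)}{b}.$$
Here $C_0=C_0(n,k,\varrho)$ is sufficiently large. The constants $C$ do not depend on $C_0$.

### B. Nodes and cells

We place fine grids everywhere except in wide shells around isolated samples or clusters of samples. In such a shell, a single TP turns out to be enough.

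Let $D=\{\xi_1,\dots,\xi_S\}$. For each nonempty $A\subset D$, fix $a_A\in A$ and put
$$\rho_A^-=4\operatorname{diam}A,\qquad\rho_A^+=\tfrac14\operatorname{dist}(A,D\setminus A),$$
with $\rho_D^+=\frac14$. For $l=0,\dots,4$, define the nested shells
$$U_A^l=\{\xi:\ e^{lL}\rho_A^-\le\|\xi-a_A\|\le e^{-lL}\rho_A^+\},\qquad U^l=\bigcup_AU_A^l .$$
For $A=\{a\}$ these are balls around $a$, so $D\subset U^4$.

The sets $U_A^0$ are pairwise disjoint. Indeed, let $\xi\in U_A^0$ and $t=\|\xi-a_A\|$. Points of $A$ lie at distance between $3t/4$ and $5t/4$ from $\xi$, and all other samples lie at distance at least $3t$. Thus $\xi$ determines $A=D\cap B(\xi,2d(\xi))$.

Call a Whitney cube $Q$ of $\mathbb R^n\setminus D$ *active* if $Q^*$ meets $\mathbb P\setminus U^4$. Choose a point $\xi_Q$ in this intersection and put
$$K_Q=\mathbb P\cap B(\xi_Q,2\ell_Q),\qquad h_Q=\ell_Q/N,\qquad\Omega_Q=K_Q\cap h_Q\mathbb Z^n.$$
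Then $K_Q\supset\mathbb P\cap Q^*$. The set of *nodes* is $\Omega=D\cup\bigcup_{Q\text{ active}}\Omega_Q$.

By (1), $\ell_Q\le2$. Shrinking $\mathbb P$ towards $\xi_Q$ by the factor $\ell_Q/2$ shows that $K_Q$ contains a ball $B(o_Q,\varrho\ell_Q/2)$. Put
$$C_1=(r+2)\sqrt n,\quad C_2=\frac{9C_1}\varrho,\quad\tau=\frac{2C_1}{\varrho N}<1,\quad\pi_Q(\xi)=(1-\tau)\xi+\tau o_Q .$$
By convexity and $\|\xi-o_Q\|\le4\ell_Q$,
$$B(\pi_Q(\xi),C_1h_Q)\subset K_Q\cap B(\xi,C_2h_Q),\qquad\xi\in K_Q.\tag{2}$$

There are two kinds of *cells*:

- A *ball cell* is a set $\mathbb P\cap B(\omega,C_2h_Q)$, with $\omega\in\Omega_Q$, that meets $Q^*\setminus U^2$. Its centre is $\omega$ and its radius is $\rho=C_2h_Q$.
- A *shell cell* is a nonempty set $\mathbb P\cap U_A^2$. Its centre is $\omega=a_A$ and its radius is $\rho=e^{-2L}\rho_A^+$.

Each cell is described by the inequalities of $\mathbb P$, by $\rho^2-\|\xi-\omega\|^2\ge0$, and by at most one further quadratic inequality.

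**Lemma 6 (Properties of the cells).**

(a) The cells cover $\mathbb P$.

(b) Every point $\xi$ of a ball cell of radius $\rho$ satisfies $\xi\notin U^3$ and $\rho\le Cd(\xi)/N$.

(c) There are at most $CSL$ active cubes, and at most $CSLN^n$ nodes and cells.

*Proof.* (a) A point $\xi\in\mathbb P\setminus U^2$ lies in some Whitney cube $Q$, which is active. The ball on the left of (2) contains a point of $h_Q\mathbb Z^n$. This point is the centre of a ball cell containing $\xi$.

(b) Let $\xi'\in Q^*\setminus U^2$ belong to the same cell. Then $\|\xi-\xi'\|\le2C_2h_Q\le\ell_Q/4\le d(\xi')/2$. Hence $d(\xi)\ge\ell_Q/4$, which gives the bound on $\rho$. The distances of $\xi$ and $\xi'$ from any sample differ by a factor of at most $2\le e^L$. So $\xi\in U^3$ would imply $\xi'\in U^2$.

(c) Put $\theta=e^{-4L}/56$. By (1), there are at most $CS$ Whitney cubes of each size. Hence at most $CSL$ active cubes have $\ell_Q\ge\theta$.

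Let $Q$ be active with $\ell=\ell_Q<\theta$, and let $a$ be a sample nearest to $\xi_Q$. We claim that some sample $a'$ satisfies
$$\theta\ell\le\|a-a'\|\le\ell/\theta.\tag{3}$$
Otherwise, the set $A=\{a'\in D:\|a-a'\|<\theta\ell\}$ has $\rho_A^-\le8\theta\ell$ and $\rho_A^+\ge\ell/(8\theta)$. Since $\ell/2\le\|\xi_Q-a_A\|\le7\ell$, this gives $\xi_Q\in U_A^4$, a contradiction.

Order $D$ so that each point $a_j$ is farthest from its predecessors, as in [19]. Let $t_j$ be that distance, with $t_1=\infty$. The points of $D_t=\{a_j:t_j\ge t\}$ are at least $t$ apart, and every sample lies within $t$ of $D_t$. Put $W_\ell=D_{\theta\ell/4}\setminus D_{5\ell/\theta}$.

Choose $\hat a,\hat a'\in D_{\theta\ell/4}$ within $\theta\ell/4$ of $a,a'$. By (3), $0<\|\hat a-\hat a'\|\le2\ell/\theta$. If $\hat a\notin W_\ell$, then $\hat a'\in W_\ell$, and $\hat a$ is the only point of $D_{5\ell/\theta}$ within $2\ell/\theta$ of $\hat a'$. There are therefore at most $2|W_\ell|$ possibilities for $\hat a$.

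As $Q$ lies within $C\ell$ of $\hat a$, at most $C|W_\ell|$ active cubes have diameter $\ell$. A point $a_j$ belongs to $W_\ell$ only if $\theta\ell/4\le t_j<5\ell/\theta$, which holds for at most $CL$ dyadic sizes. Summing over $\ell$ gives at most $CSL$ active cubes. Each contributes at most $CN^n$ nodes and ball cells.

Finally, $U_A^0\ne\emptyset$ implies $A=D$ or $16\operatorname{diam}A\le\operatorname{dist}(A,D\setminus A)$. If two such sets $A,A'$ overlapped without being nested, we would have $16\operatorname{diam}A\le\operatorname{diam}A'$ and $16\operatorname{diam}A'\le\operatorname{diam}A$ with positive diameters. So they are pairwise nested or disjoint, and there are at most $2S$ shell cells. $\blacksquare$

### C. Envelope by coupled TPs

For $|\beta|\le k$, put $R_{i,\beta}(z)=\sum_{|\gamma|=r-|\beta|}M_{i,\beta+\gamma}|z^\gamma|/\gamma!$. Fix a 2-spanner on $\Omega$ with at most $C|\Omega|$ edges.

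**Definition 7 (Coupled set-membership).** The set $\Sigma=\Sigma(M,\epsilon)$ consists of all families $p=(p_\omega)_{\omega\in\Omega}$ of $\mathbb R^{n_y}$-valued polynomials of degree at most $k$ such that
$$\|p_{\xi_j}(\xi_j)-y_j\|\le\epsilon_j,\tag{4a}$$
$$|\partial^\beta(p_{\omega,i}-p_{\omega',i})(\omega')|\le R_{i,\beta}(\omega'-\omega),\tag{4b}$$
$$|\Delta_{h_Q}^\alpha\bar p_i(\omega)|\le M_{i,\alpha}h_Q^r,\qquad\text{where }\bar p(\omega)=p_\omega(\omega).\tag{4c}$$
Here (4a) is imposed for all $j$. Condition (4b) is imposed for all $i$, all $|\beta|\le k$ and both orientations of every spanner edge. Condition (4c) is imposed for all $i$, all $|\alpha|=r$ and every stencil contained in $\Omega_Q$, for active $Q$.

Thus $\Sigma$ is given by $S$ second-order cone constraints and at most $Cn_ySLN^n$ linear inequalities. Our envelope $E_\eta$ is the set of pairs $(\xi,y)$ such that, for some cell containing $\xi$ with centre $\omega$ and some $p\in\Sigma$,
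$$|y_i-p_{\omega,i}(\xi)|\le R_{i,0}(\xi-\omega),\qquad i=1,\dots,n_y.\tag{5}$$

To prove tightness, we need cutoffs that vary very slowly where they are close to one.

**Lemma 8 (Cutoffs).** Let $U_A^{l+1}\neq\emptyset$. There are smooth functions $\chi_A^l,\psi_A^l:\mathbb R^n\to[0,1]$ with $(\chi_A^l,\psi_A^l)=(1,0)$ outside $U_A^l$ and $(\chi_A^l,\psi_A^l)=(0,1)$ on $U_A^{l+1}$. Their derivatives vanish on both sets. Each $\phi\in\{\chi_A^l,\psi_A^l\}$ satisfies
$$\|\xi-a_A\|^{|\beta|}|\partial^\beta\phi(\xi)|\le Cb\,(\eta+1-\phi(\xi)),\qquad1\le|\beta|\le r.\tag{6}$$

*Proof.* Fix a smooth nondecreasing $\sigma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Fix a smooth nondecreasing $\Theta$ with $\Theta(z)=z$ for $z\le1/2$ and $\Theta(z)=1$ for $z\ge1$. Put
$$z(t)=\eta e^{bt}\sigma(bt),\qquad\zeta=1-\Theta\circ z.$$
Then $\zeta=1$ on $(-\infty,0]$ and $\zeta=0$ on $[L,\infty)$.

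For $1\le j\le r$, we have $|z^{(j)}|\le Cb\eta e^{bt}\le Cb(\eta+z)$. Where $z>1$, the function $\zeta$ is locally constant. Where $z\le1$, we have $z\le2(1-\zeta)$. The chain rule gives $|\zeta^{(j)}|\le Cb(\eta+1-\zeta)$ everywhere.

In the variable $\ln\|\xi-a_A\|$, the set $U_A^l\setminus U_A^{l+1}$ consists of two intervals of length $L$, or of one if $|A|=1$. On each interval, use the translate or reflected translate of $\zeta$ with the required end values. Another application of the chain rule yields (6). $\blacksquare$

**Theorem 9 (Tight envelope).** For every data set and every $\eta\in(0,1]$,
$$E^*(M,\epsilon)\subset E_\eta\subset E^*((1+\eta)M,\epsilon).$$
More precisely, let $p\in\Sigma$, let $\xi_0$ lie in a cell with centre $\omega$, and let $(\xi_0,y)$ satisfy (5). Then some $g\in\mathcal F((1+\eta)M,\epsilon)$ of class $C^{k+1}$ satisfies $g(\xi_0)=y$ and $T_ag=p_a$ for all $a\in D$.

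*Proof.* For $g\in\mathcal F$, the family $p_\omega=T_\omega g$ satisfies (4a). It satisfies (4b), and (5) with $y=g(\xi)$, by Taylor's theorem. It satisfies (4c) by the averaging property of differences. If $g$ is not $C^r$, these inequalities follow by mollifying in the interior of $\mathbb P$ and passing to the limit. Lemma 6(a) now gives the first inclusion.

It remains to prove the last statement. Since $T_ag=p_a$ implies the noise bounds by (4a), we can treat each component separately. Drop the index $i$ and normalize $\max_\alpha M_\alpha=1$, so that $M_\alpha\ge1/\kappa$. Below, $|\alpha|=r$.

*Step 1: a rough extension.* For nodes $\omega,\omega'$ at distance $t$, take a spanner path $\omega=\omega_0,\dots,\omega_J=\omega'$ with edge lengths $e_j$ and $\sum e_j\le2t$. By (4b), the polynomial $q_j=p_{\omega_{j-1}}-p_{\omega_j}$ satisfies $|\partial^\gamma q_j(\omega_j)|\le Ce_jt^{k-|\gamma|}$ for $|\gamma|\le k$. Expanding $q_j$ at $\omega_j$ gives the same estimate at $\omega'$. Summing over $j$,
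$$|\partial^\beta(p_\omega-p_{\omega'})(\omega')|\le C\|\omega-\omega'\|^{r-|\beta|},\qquad|\beta|\le k.\tag{7}$$
Proposition 1 provides $G\in C^r(\mathbb R^n)$ with $T_\omega G=p_\omega$ at all nodes and $|\partial^\alpha G|\le C$.

*Step 2: local approximants with sharp bounds.* Fix an active cube and omit its index. Let $\mathcal B$ be the tensor product of cardinal B-splines of order $r+2$. It is $C^r$ and supported in $[0,r+2]^n$. Consider the Schoenberg-type operator
$$\mathcal Sq(\xi)=\sum_{j\in\mathbb Z^n}q(hj)\,\mathcal B(\xi/h-j).$$
For $|\beta|\le r$, the differentiation formula for B-splines [20] gives
$$\partial^\beta\mathcal Sq(\xi)=\sum_jh^{-|\beta|}\Delta_h^\beta q\big(h(j-\beta)\big)\,\mathcal B_\beta(\xi/h-j).$$
Here $\mathcal B_\beta$ has order $r+2-\beta_l$ in coordinate $l$. The weights are nonnegative and sum to one, and all contributing stencils lie in $B(\xi,C_1h)$.

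Take $q=G-T_oG$ and define $g_Q=T_oG+(\mathcal Sq)\circ\pi$. Let $\xi\in K_Q$. By (2), the stencils contributing at $\pi(\xi)$ lie in $\Omega_Q$. On them, $\Delta_h^\alpha q=\Delta_h^\alpha\bar p$. Hence (4c) yields
$$|\partial^\alpha g_Q|\le(1-\tau)^rM_\alpha\le M_\alpha\quad\text{on }K_Q.\tag{8}$$

Moreover, $|\partial^\beta q|\le C\ell^{r-|\beta|}$ on $K_Q$ for $|\beta|\le r$. By (2), $(\partial^\beta\mathcal Sq)(\pi(\xi))$ is an average of $\partial^\beta q$ over points of $K_Q$ within $C_2h$ of $\xi$. Since $h=\ell/N$ and $\tau\le C/N$, we obtain
$$|\partial^\beta(g_Q-G)|\le C\ell_Q^{r-|\beta|}/N\quad\text{on }K_Q,\qquad|\beta|\le k.\tag{9}$$

*Step 3: patching.* Put $\tilde G=G+\sum_{Q\text{ active}}\varphi_Q(g_Q-G)$, which is a finite sum. By (1), (9) and the Leibniz rule,
$$|\partial^\beta(\tilde G-G)(\xi)|\le Cd(\xi)^{r-|\beta|}/N,\qquad\xi\in\mathbb P,\ |\beta|\le k.\tag{10}$$
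On $\mathbb P\setminus U^4$, the active $\varphi_Q$ sum to one. There, $\partial^\alpha\tilde G$ equals $\sum\varphi_Q\partial^\alpha g_Q$ plus terms in which some $\varphi_Q$ is differentiated. These terms total at most $C/N$ by (9). With (8) and $1/N=b\eta$, we get
$$|\partial^\alpha\tilde G|\le M_\alpha+Cb\eta\quad\text{on }\mathbb P\setminus U^4.\tag{11}$$

*Step 4: the shells.* Let $\phi$ be a cutoff from Lemma 8 and $a=a_A$. Suppose a function $q$ satisfies, on $\mathbb P\cap U_A^0$,

- $|\partial^\beta q(\xi)|\le C\|\xi-a\|^{r-|\beta|}$ for $|\beta|\le k$, and
- $|\partial^\alpha q|\le M_\alpha+Cb\eta$ wherever $\phi\ne0$.

On that set, (6) and the Leibniz rule give
$$|\partial^\alpha(\phi q)|\le\phi M_\alpha+Cb(1-\phi)+Cb\eta\le M_\alpha+Cb\eta.\tag{12}$$
The last inequality holds because $Cb\le1/\kappa\le M_\alpha$ for large $C_0$.

For each $A$ with $U_A^4\ne\emptyset$, replace $\tilde G$ on $U_A^0$ by
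$$p_a+\chi_A^3(\tilde G-p_a),\qquad a=a_A.$$
The shells are disjoint, so the result $\hat G$ is well defined and $C^r$. The function $q=\tilde G-p_a$ meets the two conditions above, by $T_aG=p_a$, (10) and (11). Since $\partial^\alpha p_a=0$, we obtain $|\partial^\alpha\hat G|\le M_\alpha+Cb\eta$ on all of $\mathbb P$. Also, $\hat G=\tilde G$ outside $U^3$, and $\hat G=p_a$ near each sample $a$.

*Step 5: attaining the value $y$.* Suppose first that the given cell is a ball cell. By Lemma 6(b), $\hat G(\xi_0)=\tilde G(\xi_0)$ and $\|\xi_0-\omega\|\le Cd(\xi_0)/N$. Then (5), $T_\omega G=p_\omega$ and (10) give
$$|y-\hat G(\xi_0)|\le Cd(\xi_0)^r/N.$$
Fix a smooth $\Phi$ supported in $B(0,1/2)$ with $\Phi(0)=1$, and set
$$g(\xi)=\hat G(\xi)+\big(y-\hat G(\xi_0)\big)\,\Phi\big((\xi-\xi_0)/d(\xi_0)\big).$$
The added term vanishes near $D$, and its derivatives of order $r$ are at most $Cb\eta$.

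Suppose now that the cell is $\mathbb P\cap U_A^2$, with centre $a$. By (5), there are $\sigma_\alpha\in[-1,1]$ such that
$$H(\xi)=\sum_{|\alpha|=r}\sigma_\alpha M_\alpha(\xi-a)^\alpha/\alpha!$$
satisfies $H(\xi_0)=y-p_a(\xi_0)$. Put $g=\hat G$ outside $U_A^0$, and
$$g=p_a+\chi_A^0(\tilde G-p_a)+\psi_A^1H\quad\text{on }U_A^0.$$
On $U_A^1$, the second term vanishes with its derivatives. Outside $U_A^1$, the third term does. At each point, (12) applies to the remaining term. We have $g(\xi_0)=y$. The shell contains a sample only if $A=\{a\}$, and then $T_ag=T_a(p_a+H)=p_a$.

In both cases, $|\partial^\alpha g|\le M_\alpha+Cb\eta\le(1+\eta)M_\alpha$ on $\mathbb P$ for large $C_0$. $\blacksquare$

### D. A polytopic form of the envelope

We now eliminate the variable $p$. For this we use the *rank condition*: no nonzero polynomial of degree at most $k$ vanishes on $D$. It is equivalent to the full row rank of $\tilde Z$ required in [1]. Put $\nu=n_y\binom{n+k}k$.

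**Corollary 10 (Vertex models).** Let the rank condition hold. Construct the nodes and cells with $\eta/3$ in place of $\eta$, and suppose $\Sigma\ne\emptyset$. Then each cell $X$, with centre $\omega$, has a set $\mathcal V_X$ of at most $C(n,k,n_y)\eta^{-\nu}$ polynomial maps of degree at most $k+1$ with the following properties.

(a) For $g\in\mathcal F$ and $\xi\in X$, we have $g(\xi)\in\operatorname{conv}\{v(\xi):v\in\mathcal V_X\}$.

(b) For $v\in\mathcal V_X$ and $\xi\in X$, some $g\in\mathcal F_\eta\cap C^{k+1}$ satisfies $g(\xi)=v(\xi)$. If $\omega\in D$, it also satisfies $T_\omega g=T_\omega v$.

(c) A number $\Gamma$ bounds the coefficients of all $v$, and bounds $\|g\|$ and $\|Dg\|$ on $\mathbb P$ for all $g\in\mathcal F_1$. It is independent of $\eta$ and remains valid when samples are appended.

*Proof.* Put $\eta'=\eta/3$ and $\Sigma'=\Sigma((1+\eta')M,(1+\eta')\epsilon)$. Let $q$ be a polynomial in a family from $\Sigma'$, or a TP of a member of $\mathcal F_1$. By (7) or Taylor's theorem,
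$$\|q(\xi_j)-y_j\|\le2\epsilon_j+C\sqrt{n_y}\max_{i,\alpha}M_{i,\alpha},\qquad j=1,\dots,S.\tag{13}$$
By the rank condition, this bounds the coefficients of $q$. In particular, $K=\{p_\omega:p\in\Sigma\}$ is a compact convex subset of $\mathbb R^\nu$.

If $K$ is a point, let $\Pi=K$. Otherwise, use John's theorem to choose coordinates on the affine hull of $K$ in which $B(0,1)\subset K-K\subset B(0,\sqrt\nu)$. Take a grid of cubes of diameter $\eta'/2$, and let $\Pi$ be the convex hull of those that meet $K$. Then $\Pi$ has at most $C(\nu)\eta^{-\nu}$ vertices, and
$$K\subset\Pi\subset K+\tfrac{\eta'}2(K-K).$$
Let $\mathcal V_X$ consist of all $v$ with
$$v_i(\xi)=q_i(\xi)+\sum_{|\alpha|=r}\pm M_{i,\alpha}(\xi-\omega)^\alpha/\alpha!,$$
where $q$ is a vertex of $\Pi$ and the signs are arbitrary.

Property (a) follows from $T_\omega g\in K$ and Taylor's theorem. Each vertex is the $\omega$-component of $p+\frac{\eta'}2(p'-p'')$ for some $p,p',p''\in\Sigma$. This family lies in $\Sigma'$ by the triangle inequality. Apply Theorem 9 with the bounds $(1+\eta')M$ and $(1+\eta')\epsilon$, which produce the same nodes. Since $(1+\eta')^2\le1+\eta$, this gives (b). Finally, (13) for the original samples gives (c). $\blacksquare$

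## IV. Data-driven dissipativity verification with a converse

Consider $\dot x=f(x,u)$ with $\xi=(x,u)\in\mathbb P$, so that $n=n_x+n_u$ and $n_y=n_x$. The $y_j$ are measured velocities. Let $\mathbb X$ be the projection of $\mathbb P$ onto the state space, and let $s$ be a polynomial supply rate. Throughout this section, Assumptions 4 and 5 and the rank condition hold.

At an equilibrium where $s$ vanishes, the dissipation inequality cannot be strict. We therefore distinguish two settings, each with a weight $w$.

- **(N)** No equilibrium is prescribed, and $w\equiv1$.
- **(E)** The origin is interior to $\mathbb P$, the data contain $f(0)=0$ as an exact sample, and $s(0)=0$, $\nabla s(0)=0$. Here $w=\|\xi\|^2$, and we choose $a_A=0$ whenever $0\in A$.

**Definition 11 (Storage function).** A function $\lambda\in C^2(\mathbb R^{n_x})$ is a *storage function for $g$ with margin $\delta\ge0$* if $\lambda\ge0$ on $\mathbb X$, if $\lambda(0)=0$ in setting (E), and if
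$$\Psi_g(\xi):=s(\xi)-\nabla\lambda(x)^Tg(\xi)\ge\delta w(\xi),\qquad\xi\in\mathbb P.$$
It is *strict* if $\delta>0$.

Integrating along trajectories in $\mathbb P$ gives dissipativity in the sense of [1, Def. 14]. In setting (E), the origin is an interior minimizer of $\lambda$, so $\nabla\lambda(0)=0$.

### A. Verification with a common storage function

With the cells and models of Corollary 10, our test is to find an SOS polynomial $\lambda$, with $\lambda(0)=0$ in setting (E), such that
$$\Psi_v\in\mathcal Q(X)\qquad\text{for all cells }X\text{ and all }v\in\mathcal V_X.\tag{14}$$
For fixed degrees, this is one semidefinite program. By Lemma 6 and Corollary 10, the number of constraints in (14) is at most
$$C(n,k,\varrho)\,S\,\kappa^{n+1}\eta^{-n-\nu}\ln(e/\eta).$$

**Theorem 12 (Dissipativity verification up to the factor $1+\eta$).** Let $\eta\in(0,1]$.

(i) Every solution $\lambda$ of (14) is a storage function for all $g\in\mathcal F$. In particular, the true system is dissipative on $\mathbb P$.

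(ii) Conversely, let the SOS polynomial $\lambda$ be a storage function with margin $\delta\ge0$ for all $g\in\mathcal F_\eta\cap C^{k+1}$. Then $\Psi_v\ge\delta w$ on $X$ for all cells $X$ and all $v\in\mathcal V_X$. If $\delta>0$, then $\lambda$ solves (14).

(iii) If, in addition to the hypothesis of (ii), $\eta\le c\delta$, then (14) holds with $\mathcal Q_{2m}(X)$ whenever $2m\ge\max\{2,\deg s,\deg\lambda+k\}$. Here $c>0$ depends only on $\mathbb P,k,\Gamma$ and on bounds for the degrees and coefficients of $s$ and $\lambda$.

*Proof.* (i) Each $\Psi_v$ is nonnegative on its cell, and $\Psi_g(\xi)$ is affine in $g(\xi)$. Apply Corollary 10(a) and Lemma 6(a).

(ii) The inequality follows from Corollary 10(b). Let $\delta>0$. In setting (N), or if $0\notin X$, the polynomial $\Psi_v$ is positive on $X$, and Proposition 2 applies.

Otherwise, $X$ is the shell cell of $A=\{0\}$, by Lemma 6(b) and the disjointness of the shells. This cell is a neighbourhood of $0$. Since $\Psi_v(0)=0$ and $\Psi_v\ge\delta\|\xi\|^2$ on $X$, Lemma 3(a) gives $\Psi_v=\xi^T\Lambda\xi$ with $\Lambda\succ0$ on $X$. Proposition 2, applied to $\Lambda$, yields $\Psi_v\in\mathcal Q(X)$.

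(iii) Let $X$ have centre $\omega$ and radius $\rho$. Then $\rho\le\eta$. In setting (E) with $\omega\ne0$, we also have $\rho\le\eta\|\omega\|$. For ball cells, both bounds follow from Lemma 6(b) at $\xi=\omega$. For shell cells, they follow from $e^{-2L}\le\eta$ and from the fact that $\omega\ne0$ implies $0\notin A$.

Write $\Psi_v(\omega+\rho z)=\sum_\beta q_\beta z^\beta$. Let $C'$ denote constants with the dependence stated for $c$.

First exclude the case of setting (E) with $\omega=0$. Since $\omega\in X$ or $\omega\in D$, Corollary 10(b) gives $v(\omega)=g(\omega)$ for some $g\in\mathcal F_\eta\cap C^{k+1}$. Hence $q_0\ge\delta w(\omega)$. We also have
$$\sum_{\beta\ne0}|q_\beta|\le C'\eta\,w(\omega).$$
In setting (N), this follows from $\rho\le\eta$. In setting (E), it follows from $\rho\le\eta\|\omega\|$ and $\|\nabla\Psi_v(\omega)\|\le C'\|\omega\|$. The gradient bound holds because $\nabla s$, $\nabla\lambda$ and $g$ are all at most $C'\|\omega\|$ in norm at $\omega$. If $C'\eta\le\delta$, then
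$$\Psi_v(\omega+\rho z)=\Big(q_0-\sum_{\beta\ne0}|q_\beta|\Big)+\sum_{\beta\neq0}|q_\beta|\big(1+\operatorname{sgn}(q_\beta)z^\beta\big)$$
lies in $\mathcal Q_{2m}(\mathbb B)$ by Lemma 3(b).

In the remaining case, Corollary 10(b) gives $g\in\mathcal F_\eta\cap C^{k+1}$ with $T_0g=T_0v$. Thus $\Psi_v$ has no constant or linear terms, and $\Psi_v-\Psi_g=O(\|\xi\|^3)$ because $k\ge1$. The quadratic part of $\Psi_v(\rho z)$ is therefore at least $\delta\rho^2\|z\|^2$, while $\sum_{|\beta|\ge3}|q_\beta|\le C'\eta\rho^2$. If $C'\eta\le\delta$, then $\Psi_v(\rho z)$ is a nonnegative quadratic form plus
$$\sum_{|\beta|\ge3}|q_\beta|\big(\|z\|^2+\operatorname{sgn}(q_\beta)z^\beta\big),$$
and Lemma 3(b) applies again.

In both cases, substituting $z=(\xi-\omega)/\rho$ gives $\Psi_v\in\mathcal Q_{2m}(X)$. $\blacksquare$

The proof uses the existence of $f$ only to know that $\Sigma\ne\emptyset$ and to conclude about the true system.

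Part (ii) gives infeasibility a meaning. If (14) has no solution, then no SOS polynomial is a storage function with a common positive margin under the $(1+\eta)$-fold bounds, whichever envelope one might use.

**Remark 13 (Size under the original bounds).** Suppose the bounds have slack, so that $f\in\mathcal F((1-\sigma)M,(1-\sigma)\epsilon)$ for some $\sigma\in(0,1)$. Let an SOS storage function $\lambda$ have margin $\delta>0$ on $\mathcal F$, and choose $K$ with $\Psi_f\le Kw$. For $g\in\mathcal F_\eta$, the function $g'=(\sigma g+\eta f)/(\sigma+\eta)$ belongs to $\mathcal F$. Hence
$$\Psi_g=\Psi_{g'}+\tfrac\eta\sigma(\Psi_{g'}-\Psi_f)\ge(\delta-\eta K/\sigma)\,w.$$
By Theorem 12(iii), $\lambda$ is certified with lowest-degree multipliers for $\eta=\min\{1,\sigma\delta/(2K),c\delta/2\}$. With the other constants fixed, the whole program has size $S$ times a polynomial in $1/(\sigma\delta)$.

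### B. Exact verification without a common storage function

The data also guarantee dissipativity when different consistent systems need different storage functions. We treat this case by branching over hypothetical additional samples.

By Corollary 10(c) and the bounds on the derivatives of order $k+1\ge2$, the first derivatives of the members of $\mathcal F_1$ are uniformly bounded and uniformly Lipschitz. The defining inequalities are preserved under limits. By the Arzelà–Ascoli theorem, $\mathcal F$ and all $\mathcal F_\eta$ with $\eta\le1$ are compact in $C^1(\mathbb P)$. Moreover, $\bigcap_{\eta>0}\mathcal F_\eta=\mathcal F$.

**Lemma 14 (SOS storage functions suffice).** Let $\lambda$ be a storage function with margin $\delta>0$ for every member of a set $\mathcal G\subset\mathcal F_1$. Then some SOS polynomial is a storage function with margin $\delta/2$ on a $C^1$-neighbourhood of $\mathcal G$ in $\mathcal F_1$.

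*Proof.* For any $\iota>0$, we construct an SOS polynomial $\tilde\lambda$ with $\|\nabla\tilde\lambda-\nabla\lambda\|\le4\iota\sqrt w$ on $\mathbb P$. In setting (N), square a polynomial that approximates $\sqrt{\lambda+1}$ in $C^1(\mathbb X)$.

In setting (E), choose a polynomial $\lambda_1$ with $\lambda_1(0)=0$, $\nabla\lambda_1(0)=0$ and $\|\nabla^2\lambda_1-\nabla^2\lambda-2\iota I\|\le\iota$ on $\mathbb X$. By convexity of $\mathbb X$,
$$\lambda_1\ge\tfrac\iota2\|x\|^2,\qquad\|\nabla\lambda_1-\nabla\lambda\|\le3\iota\|x\|\qquad\text{on }\mathbb X.$$
Lemma 3(a) gives $\lambda_1=x^T\Lambda x$ with $\Lambda\succ0$ on $\mathbb X$. The root $\Lambda^{1/2}$ is smooth near $\mathbb X$. Approximate it in $C^1(\mathbb X)$ by a polynomial matrix $Y$, and put $\tilde\lambda=\|Y(x)x\|^2$. For a close enough approximation, $\|\nabla\tilde\lambda-\nabla\lambda_1\|\le\iota\|x\|$.

In both settings, $g,g'\in\mathcal F_1$ satisfy $\|g\|\le\Gamma\sqrt w$ and $\|g-g'\|\le\|g-g'\|_{C^1}\sqrt w$. Also, $\|\nabla\tilde\lambda\|\le K\sqrt w$ for some $K$. Passing from $(\lambda,g)$ to $(\tilde\lambda,g')$ lowers the margin by at most $4\iota\Gamma+K\|g-g'\|_{C^1}$. Choose first $\iota$ and then the neighbourhood small enough. $\blacksquare$

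**Algorithm 15 (Branched test at level $j\ge1$).**

0. Choose a finite $Z_j\subset\mathbb P$ such that every point of $\mathbb P$ is within $1/j$ of $Z_j$. Choose a finite $Y_j\subset\mathbb R^{n_x}$ such that every point of $B(0,\Gamma)$ is within $1/j$ of $Y_j$.
1. For each map $y:Z_j\to Y_j$, form a *branch* by appending the samples $(z,y(z))$, $z\in Z_j$, with noise bound $1/j$.
2. For each branch, construct $\Sigma$ as in Corollary 10 with $\eta=1/j$. Discard the branch if $\Sigma=\emptyset$.
3. For each remaining branch, solve (14) for the supply rate $s-w/j$, with $\deg\lambda\le2j$. Use $\mathcal Q_{2m}(X)$ for the least $2m\ge\max\{\deg s,2j+k\}$.
4. The level is *passed* if all these programs are feasible.

**Theorem 16 (Necessary and sufficient condition).** Every $g\in\mathcal F$ has a strict storage function if and only if some level of Algorithm 15 is passed. In that case, all sufficiently high levels are passed.

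*Proof.* Suppose level $j$ is passed. Each $g\in\mathcal F$ is consistent with some branch, and that branch is not discarded. By Theorem 12(i), $g$ has a storage function with margin $1/j$.

Conversely, apply Lemma 14 to each $g\in\mathcal F$. By compactness, finitely many relatively open sets $\mathcal O_1,\dots,\mathcal O_J\subset\mathcal F_1$ cover $\mathcal F$, and each has an SOS storage function with a positive margin. Let $\delta$ be the least of these margins.

For a branch at level $j$, let $\mathcal G\subset\mathcal F_{1/j}$ be the class of functions consistent with that branch under $(1+1/j)$-fold bounds. Two members of $\mathcal G$ differ by at most $4/j$ on $Z_j$, and hence by at most $(4+2\Gamma)/j$ on $\mathbb P$.

We claim that, for large $j$, each such $\mathcal G$ lies in one $\mathcal O_l$. Otherwise, take offending classes $\mathcal G_j$ along a sequence $j\to\infty$, and pick $g_j\in\mathcal G_j$. A subsequence converges in $C^1$ to some $g\in\mathcal F$, say $g\in\mathcal O_l$. Pick $g_j'\in\mathcal G_j\setminus\mathcal O_l$. Along the subsequence, $g_j'\to g$ uniformly, and therefore in $C^1$ by compactness of $\mathcal F_1$. This contradicts the openness of $\mathcal O_l$.

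For large $j$, each such class thus has one of $J$ fixed SOS polynomials as a storage function, with margin at least $\delta/2$ for the supply rate $s-w/j$. By Corollary 10(c), one constant $c$ in Theorem 12(iii) serves all branches and levels. The level is passed once, in addition, $1/j\le c\delta/2$ and $2j$ exceeds the degrees of these polynomials. $\blacksquare$

For the $\mathcal L_2$-gain, consider setting (E) and $s_\gamma=\gamma^2\|u\|^2-\|x\|^2$. Define
$$\gamma^*=\sup_{g\in\mathcal F}\ \inf\{\gamma>0:\ g\text{ has a storage function for }s_\gamma\}.$$
Let $\gamma_j$ be the infimum of all $\gamma>0$ for which level $j$ is passed. In both definitions, $\inf\emptyset=\infty$.

**Corollary 17 (Worst-case gain).** We have $\gamma_j\ge\gamma^*$ for all $j$, and $\gamma_j\to\gamma^*$.

*Proof.* The inequality follows from Theorem 16. Let $\gamma>\gamma^*$ and $g\in\mathcal F$. Then $g$ has a storage function $\lambda$ for some $s_{\gamma_0}$ with $\gamma_0<\gamma$. For small $\iota>0$, the form
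$$s_\gamma-(1+\iota)s_{\gamma_0}=\iota\|x\|^2+\big(\gamma^2-(1+\iota)\gamma_0^2\big)\|u\|^2$$
is positive definite. Hence $(1+\iota)\lambda$ is strict for $s_\gamma$. Theorem 16 gives $\gamma_j\le\gamma$ for all large $j$. $\blacksquare$

The measured data stay fixed in this limit.

### C. $\mathcal L_2$-gain from four samples

Take $\xi=(x,u_1,u_2)\in\mathbb P=[-1,1]^3$ and $f=-x+u_1$, whose $\mathcal L_2$-gain is one. Let $k=1$, and let all derivative bounds equal $\mu\in(0,1/26)$. With $\vartheta=\mu/16$, sample at
$$\xi_1=0,\quad\xi_2=(\vartheta,\vartheta,0),\quad\xi_3=(0,0,1),\quad\xi_4=(\vartheta,-\vartheta,1).$$
The values are $y_1=y_2=y_3=0$ and $y_4=-2\vartheta$. The noise bounds are $\mu\vartheta$, and $f(0)=0$ is known exactly. The points are affinely independent, so the rank condition holds.

**Proposition 18 (Unbounded improvement).** For these data, the conditions of [1, Thm. 15] and [1, Cor. 17] are infeasible for every $s_\gamma$, whatever the expansion points, partition and degrees. In contrast, (14) has a quadratic solution for every $\eta\in(0,1]$ whenever
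$$\gamma^2>\frac{1+26\mu}{1-26\mu}.$$

*Proof.* By [1, Lem. 6 and Prop. 7], the set-membership of [1] at an expansion point $\omega$ contains every affine $p$ with
$$|p(\xi_j)-y_j|\le\epsilon_j+\tfrac\mu2\|\xi_j-\omega\|_1^2,\qquad j=1,\dots,4.$$
The function $p=0$ misses only the fourth sample, and $p=2u_1$ misses only the second. Each misses by $2\vartheta=\mu/8$. So the first is admissible if the last coordinate of $\omega$ is at most $1/2$, and the second is admissible otherwise. Both vanish at the origin, so imposing $f(0)=0$ excludes neither.

Both functions also vanish at $\xi_0=(1,0,0)$. Every envelope of [1], and every intersection of such envelopes, therefore contains $(\xi_0,0)$. The two cited conditions imply the differential dissipation inequality at all points of the envelope. At this point, the inequality reads $0\le s_\gamma(\xi_0)=-1$, which is false.

Now let $g\in\mathcal F_1$ and $q=g-f$. The first-order Taylor remainder of $q$ over a displacement $z$ is at most $\mu\|z\|_1^2$. The pairs $(\xi_1,\xi_2)$, $(\xi_3,\xi_4)$ and $(\xi_1,\xi_3)$ give
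$$|(\partial_1+\partial_2)q(0)|\le3\mu,\qquad|(\partial_1-\partial_2)q(\xi_3)|\le5\mu,\qquad|\partial_3q(0)|\le2\mu.$$
Moving the middle estimate from $\xi_3$ to $0$ adds at most $4\mu$. Hence $\|\nabla q(0)\|\le7\mu$. Since $\|\xi\|_1^2\le6\|\xi\|$ on $\mathbb P$, we obtain $|q(\xi)|\le13\mu\|\xi\|$.

For $\lambda=cx^2$, the inequality $2xu_1\le x^2+u_1^2$ now yields
$$\lambda'(x)g(\xi)\le-c(1-26\mu)x^2+c(1+26\mu)\|u\|^2.$$
Any $c$ with $1/(1-26\mu)<c<\gamma^2/(1+26\mu)$ gives a common positive margin on $\mathcal F_1\supset\mathcal F_\eta$. Theorem 12(ii) completes the proof. $\blacksquare$

As $\mu\to0$, our bound tends to the true gain, while the bound of [1] remains infinite. Two close pairs of samples carry derivative information at distant places. A single TP cannot use both pairs, whereas coupled TPs can.

## V. Conclusions

Coupling TPs by linear inequalities gives an envelope that is tight up to a factor $1+\eta$ in the derivative bounds and has size linear in the number of samples. The resulting SOS condition strengthens the sufficient condition of [1] by a converse for strict storage functions under $(1+\eta)$-fold bounds. Branching removes both this factor and the need for a common storage function.

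The size bounds are meant for fixed dimension and order, and their constants grow quickly with both. We have bounded the size of the programs, but we have not analyzed the cost of constructing them or implemented them. The number of branches in Algorithm 15 is exponential in $|Z_j|$. Finally, our necessary conditions concern strict $C^2$ storage functions, and the case of merely continuous storage functions remains open.
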